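# On the shape and the convergence rates of suprema of homogeneous Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hall and Konakov proved, for certain weakly dependent Gaussian fields, that the supremum approaches the Gumbel law only logarithmically fast, even at three points. We derive this slowness from concavity properties which require no decay of correlations.

If a Gaussian field is invariant under a transitive compact group, its supremum has a strongly log-concave density. On $N$ sites its Kolmogorov distance from every Gumbel law is at least $c/\log^2N$. If such a field on $N$ sites is also ferromagnetic, its maximum has a distribution function $F$ for which $\log(-\log F)$ is concave. In this class the maximum is less skewed than the Gumbel law, and convergence of the skewness alone is equivalent to Gumbel convergence. Moreover, independent variables asymptotically minimize the three-point error, which is of order $1/\log N$.

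We also prove that no stationary Gaussian sequence or continuous process has maxima over intervals converging to the Gumbel law at a power rate. Finally, we obtain the three-point bound for all continuous stationary fields of finite range with a Hölder trend of moderate size.

*Mathematics Subject Classification.* Primary 60G70; Secondary 60G15, 60E15, 62G15.

*Key words and phrases.* Gaussian fields, Gumbel law, rate of convergence, log-concavity, GHS inequality, trend.

## 1 Introduction and Main Results

All Gaussian fields below are centered, have unit variance and have continuous paths. Trends are added explicitly. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\Lambda(z)=\exp(-e^{-z})$.

**Definition 1.** For a random variable $M$ with distribution function $F$ and a set $\mathcal J\subset\mathbb R$, put
$$\Delta_{\mathcal J}(M)=\inf_{a>0,\;b}\ \sup_{z\in\mathcal J}|F(b+z/a)-\Lambda(z)|,\qquad \Delta(M)=\Delta_{\mathbb R}(M).$$
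From now on $\mathcal J=\{z_1<z_2<z_3\}$, and
$$c_k=\prod_{j\ne k}(z_k-z_j)^{-1},\qquad K_{\mathcal J}=\frac14\Big(\sum_{k=1}^3\frac{|c_k|}{\Lambda'(z_k)}\Big)^{-1}.$$

For a confidence band calibrated by the Gumbel law, $\Delta_{\mathcal J}$ is the smallest coverage error attainable at three nominal levels at once.

Hall (1979) showed that $\Delta\asymp1/\log N$ for the maximum of $N$ independent normal variables. Konakov and Piterbarg (1984) found logarithmic rates for kernel estimates, and Hall (1991) showed in dimension one that three points suffice for the lower bound. Konakov (1994) extended this to smooth isotropic fields of finite range with a non-negligible trend, under a regularity condition on the Laplace integral of the trend.

These results are read off from explicit tail expansions and use weak dependence. They leave open whether another covariance could make the convergence fast. Under strong dependence even the limit may change (Mittal and Ylvisaker (1975), Ding, Roy and Zeitouni (2015), Li and Muirhead (2026)). Some restriction is necessary: by Ehrhard (1983) and Bobkov (2008), the laws of Gaussian suprema with arbitrary means and variances are exactly those with $\Phi^{-1}(F)$ concave, and $\Lambda$ is one of them. Our first condition is symmetry alone.

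**H**: $X$ is indexed by a compact metric space $S$. A transitive group of homeomorphisms of $S$ preserves both the law of $X$ and a probability measure $\nu$.

**Example.** Condition **H** holds for stationary fields on discrete or continuous tori, for isotropic fields on spheres, and for normalized mixed $p$-spin Hamiltonians without external field. Passing to $S\times\{\pm1\}$ covers $\sup|X|$.

Put $M=\sup_SX$, $F(u)=P(M\le u)$ and $\sigma^2=\operatorname{Var}M$. We recall an anti-concentration bound which does not need **H**.

**Theorem A** (Chernozhukov, Chetverikov and Kato (2014), Theorem 2.1). *For a separable, almost surely bounded, centered Gaussian field of unit variance, $P(|M-u|\le\varepsilon)\le4\varepsilon(1+EM)$ for all $u$ and all $\varepsilon>0$.*

With the inequalities of Chebyshev and Poincaré this gives
$$c(1+EM)^{-2}\le\sigma^2\le1.\tag{1}$$
If $S$ has $N\ge2$ points, then $EM\le\sqrt{2\log N}$, so $\sigma^2\ge c/\log N$.

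**Theorem 1.** *Under **H**, $M$ has a density $f=\varphi w$ with $w$ nondecreasing and log-concave. Moreover,*
$$\Delta(M)\ge c\,\sigma^4$$
*with an absolute constant $c>0$. In particular, $\Delta(M)\ge c'/\log^2N$ if $S$ has $N\ge2$ points.*

Thus no homogeneous covariance gives better than logarithmic accuracy. Our main result is sharp, and needs one more condition.

**FM**: $S$ has $N\ge2$ points, and the covariance matrix has an inverse $Q$ with $Q_{ij}\le0$ for $i\ne j$.

**Example.** Fields satisfying **FM** are called ferromagnetic. Both **H** and **FM** hold for normalized massive free fields on finite vertex-transitive weighted graphs, with any mass and any range of interaction. They also hold for branching random walks and generalized random energy models on regular trees (Martínez, Michon and San Martín (1994)). Correlations may be arbitrarily strong.

Let $\gamma(M)=E(M-EM)^3/\sigma^3$. The skewness of $\Lambda$ is $\gamma_*=12\sqrt6\,\zeta(3)/\pi^3=1.1395\ldots$

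**Theorem 2.** *Assume **H** and **FM**.*

*(a) The function $A=-\log(-\log F)$ satisfies*
$$A''(u)\ge F(u)^4/8,\qquad u\in\mathbb R.$$

*(b) We have $0\le\gamma(M)<\gamma_*$. If $a(M-b)$ has the mean and variance of $\Lambda$, then for every $z_0>0$*
$$\sup_{|z|\le z_0}|F(b+z/a)-\Lambda(z)|\le C(z_0)\,(\gamma_*-\gamma(M)).$$
*A sequence of such maxima can be normalized to converge to $\Lambda$ if and only if its skewness tends to $\gamma_*$.*

*(c) We have $\Delta_{\mathcal J}(M)\ge c_{\mathcal J}\,\sigma^2$, where $c_{\mathcal J}>0$ depends only on $\mathcal J$. Furthermore,*
$$\lim_{N\to\infty}\ \log N\cdot\inf_X\Delta_{\mathcal J}(M)=K_{\mathcal J},\tag{2}$$
*where the infimum is over all fields on $N$ points satisfying **H** and **FM**. Independent variables attain this limit.*

Ehrhard's inequality says that $M$ is distributed as a convex function of a normal variable. Part (a) is a bound from the other side: $M$ is distributed as a strictly concave function of a Gumbel variable. It also explains the role of three points. Gumbel laws are those with affine $A$, and a strictly convex function meets a line at most twice.

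**Remark 1.** Condition **FM** cannot simply be omitted. Let $M=\max(Z,-Z)$ with $Z$ standard normal. Then $A(0+)=-\infty$ and $A(u)\sim u^2/2$ at infinity, so $A$ is neither convex nor concave on $(0,\infty)$. By continuity, three points of its graph are collinear. Hence $\Delta_{\mathcal J}(M)=0$ for some $\mathcal J$.

An interval has no transitive symmetry, but stationarity alone still excludes power rates.

**Theorem 3.** *Let $X$ be any stationary Gaussian sequence, or any stationary Gaussian process on $\mathbb R$ with continuous paths. Put $M_T=\sup_{0<t\le T}X(t)$. For every $\theta>1/2$,*
$$\Delta(M_T)>\exp(-(\log T)^\theta)$$
*for infinitely many $T=2^j$. In particular, $\Delta(M_T)=O(T^{-\delta})$ is impossible for $\delta>0$.*

Finally we return to the model of Konakov (1994), under the following condition.

**T**: $\xi$ is a stationary Gaussian field on $\mathbb R^d$ with continuous paths, and its covariance $r$ has bounded support. The trends $\mu_T$ are continuous and
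$$\sup_{[0,T]^d}|\mu_T(t)-\lambda_TG(t/T)|=O(T^{-\kappa})$$
for some $\kappa>0$. Here $G$ is Hölder continuous on $[0,1]^d$, $\lambda_T\ge1$, and $\log\lambda_T=o(\sqrt{\log T})$.

**Theorem 4.** *Under **T**, the variable $M_T=\max_{[0,T]^d}(\xi+\mu_T)$ satisfies*
$$\liminf_{T\to\infty}\ \log(T^d)\,\Delta_{\mathcal J}(M_T)\ge K_{\mathcal J}.$$

No smoothness, isotropy or Laplace regularity is required, and the constant is the one in (2). The growth condition on $\lambda_T$ is stronger than Konakov's $\lambda_T=T^{o(1)}$. It includes the case $\lambda_T\asymp\sqrt{\log T}$, in which the bias and the random error of a kernel estimate are balanced.

**Remark 2.** An unrestricted trend can produce a power rate. Take $N$ independent normal variables with unit variances and means $-a^{-1}\log i$, where $a=\sqrt{\log N}$. Put $u=a/2+z/a$ and $Y=e^{a(Z-u)}$. The probabilities of exceeding $u$ are $P(Y>i)\le EY^{1/2}$. Their sum differs from $EY=e^{-z}$ by at most $EY^{1/2}+N^{-1/2}EY^{3/2}=O(N^{-1/8})$. Hence $\Delta_{\mathcal J}=O(N^{-1/8})$.

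We do not know whether $\sigma^4$ can be replaced by $\sigma^2$ in Theorem 1, or whether Theorem 3 holds with a power of $\log T$.

Several ingredients have precedents. Monotonicity of $f/\varphi$ goes back to Ylvisaker (1965). Baslingker, Krishnapur and Madiman (2024) proved log-concavity of largest eigenvalues by applying Prékopa's theorem on a Weyl chamber. The first part of Theorem 1 rests on the same principle, with an averaging device from Dieker and Yakir (2014). Lemma 2 is a hard-wall version of the inequality of Griffiths, Hurst and Sherman (1970); see Ellis, Monroe and Newman (1976) for continuous spins with even potentials. The passage from convex transformations to skewness is due to van Zwet (1964). The blocking argument for Theorem 4 is classical.

## 2 Auxiliary lemmas

We use the following standard facts.

- Marginals of log-concave functions are log-concave (Prékopa (1973)). We also use the Prékopa–Leindler and Borell–TIS inequalities.
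- Conditioning a Gaussian vector on a convex set does not increase the variance of a linear functional (Brascamp and Lieb (1976)).
- A log-concave density with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala (2007), Lemma 5.5).
- If log-concave densities converge weakly to a density, they converge almost everywhere and all moments converge (Cule and Samworth (2010), Proposition 2).

Let $B$ be the triangular probability density on $[z_1,z_3]$ with mode $z_2$.

**Lemma 1.** *Let $u_k=b+z_k/a$, $A\in C^2[u_1,u_3]$ and $\varepsilon=\max_k|\Lambda(A(u_k))-\Lambda(z_k)|$. If $\varepsilon$ is small enough, depending only on $\mathcal J$, then*
$$\varepsilon(1+C_{\mathcal J}\varepsilon)\ge\frac{2K_{\mathcal J}}{a^2}\int A''(b+z/a)B(z)\,dz.$$

*Proof.* We have $|A(u_k)-z_k|\le\varepsilon(1+C_{\mathcal J}\varepsilon)/\Lambda'(z_k)$ and $\sum c_kz_k=0$. Therefore
$$\sum c_kA(u_k)\le\varepsilon(1+C_{\mathcal J}\varepsilon)/(4K_{\mathcal J}).$$
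The left side is a second divided difference. It equals $(2a^2)^{-1}\int A''(b+z/a)B(z)\,dz$. ∎

**Lemma 2.** *Let $Q$ be a symmetric $n\times n$ matrix with nonpositive off-diagonal entries and positive row sums. Let $E_h$ denote expectation when $Y$ has density proportional to $\exp(-\frac12y^\top Qy+h\cdot y)$ on $(-\infty,0]^n$. Then*
$$\frac{\partial^2E_hY_i}{\partial h_j\,\partial h_k}\le0\qquad\text{for all }i,j,k.$$

*Proof.* Given the other coordinates, $Y_i$ is a normal variable conditioned to be negative. Its parameters are
$$m=Q_{ii}^{-1}\Big(h_i+\sum_{j\ne i}|Q_{ij}|y_j\Big),\qquad s^2=Q_{ii}^{-1}.$$
It can be sampled from a uniform variable $U$ as
$$T(m)=m+s\,\psi(-m/s),\qquad \psi(x)=\Phi^{-1}(U\Phi(x))<x.$$
The function $R(x)=\Phi(x)/\varphi(x)=\int_0^\infty e^{xt-t^2/2}dt$ is increasing and convex. Hence
$$\psi'=\frac{R(\psi)}{R(x)}\in(0,1),\qquad \psi''=\frac{R(\psi)\,(R'(\psi)-R'(x))}{R(x)^2}\le0.$$
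So $0<T'<1$ and $T''\le0$.

Start at $y=0$ and update the coordinates cyclically, using the same independent uniform variables for every $h$. Consider the functions of $h$ whose first partial derivatives are all nonnegative and whose second partial derivatives are all nonpositive. This class is closed under nonnegative linear combinations. It is also closed under composition with $T$, because
$$\partial_j\partial_kT(m)=T''\,\partial_jm\,\partial_km+T'\,\partial_j\partial_km.$$
By induction, every coordinate of the chain belongs to this class at every step.

Run a second chain with the same uniform variables, started independently from the stationary law. Since $0<T'<1$, each full cycle multiplies the supremum distance between the chains by at most $\max_i\sum_{j\ne i}|Q_{ij}|/Q_{ii}<1$. Thus the expectations of the first chain converge to $E_hY$. Their second differences in $h_j,h_k$ are nonpositive, and this passes to the smooth limit. ∎

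**Lemma 3.** *For $X$ as in Theorem 3, put $P_T(u)=P(M_T>u)$ and $I_T=P_{2T}-P_T$. For every positive integer $T$, every $u$ and every $s>0$,*
$$\big(I_T(u-s)-P_T(u)\big)\,I_T(u+s)\le e^{-s^2/4}P_T(u)^2.$$

*Proof.* First consider a sequence, with $T=n$. Put
$$D_n(u)=P_{n+1}(u)-P_n(u)=P(M_n\le u<X_{n+1}).$$
By stationarity $D_n$ is nonincreasing in $n$. Therefore
$$I_n\le nD_n\le P_n.\tag{3}$$

Realize $X_1,\dots,X_{n+1}$ as linear functionals of norm one on a standard Gaussian space. Consider the sets
$$\mathcal A=\{M_n\le u-s<X_{n+1}\le u\},\qquad \mathcal B=\{M_n\le u+s<X_{n+1}\}.$$
If $x\in\mathcal A$ and $y\in\mathcal B$, then $|x-y|\ge s$, and $(x+y)/2$ lies in $\{M_n\le u<X_{n+1}\}$. The Gaussian density satisfies $\phi(\frac{x+y}2)^2=e^{|x-y|^2/4}\phi(x)\phi(y)$. The Prékopa–Leindler inequality thus gives
$$P(\mathcal A)P(\mathcal B)\le e^{-s^2/4}D_n(u)^2.$$
Also $P(\mathcal A)\ge D_n(u-s)-D_n(u)$ and $P(\mathcal B)=D_n(u+s)$. Multiply by $n^2$ and use (3).

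In continuous time, apply this to the sequence $X(iT/n)$ and let $n=2^k\to\infty$. ∎

Now let $\xi$ be as in **T**, and let $\mathbb L=2^{-n}\mathbb Z^d$. Call $t\in\mathbb L$ a *peak* if $\xi(t)\ge\xi(s)$ for all $s\in\mathbb L$ with $|s-t|_\infty\le1$. Let $\Theta(u)$ be the expected number of peaks above $u$ in $[0,1)^d$. Put $\Pi(u)=P(\max_{[0,1]^d}\xi>u)$.

**Lemma 4.** *The following hold as $u\to\infty$, uniformly in $n\ge0$.*

*(i) $\frac12(1-\Phi(u))\le\Theta(u)\le\Pi(u)\le e^{-u^2/2+o(u)}$.*

*(ii) There is $c_0>0$ such that, for every half-open cube $D$ with integer vertices and side $L$,*
$$\Big|P\big(\max_{D\cap\mathbb L}\xi>u\big)-L^d\Theta(u)\Big|\le CL^{d-1}\Pi(u)+L^{2d}e^{-(1+c_0)u^2/2}.$$

*(iii) $\Theta(u)=\int_u^\infty\varphi e^g$, where $g$ is smooth and concave on $(0,\infty)$, $g(u)=o(u)$ and $g'(u)=o(1)$.*

*Proof.* Cover the unit cube by $k^d$ cubes of side $1/k$. The expected maximum over such a cube tends to zero as $k\to\infty$. Borell–TIS therefore gives the bound on $\Pi$.

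Since $r$ has bounded support, $r(t)<1$ for $t\ne0$. So there are almost surely no ties, and distinct peaks are more than one apart. In particular $\Theta\le\Pi$.

Let $\mathcal N$ count the peaks above $u$ in $D$, so that $E\mathcal N=L^d\Theta(u)$. If $\mathcal N=0$ and the maximum over $D\cap\mathbb L$ exceeds $u$, it is attained within distance one of the boundary. This has probability at most $CL^{d-1}\Pi(u)$. Next,
$$0\le E\mathcal N-P(\mathcal N\ge1)\le E\binom{\mathcal N}2.$$
For each pair of unit cubes, apply Borell–TIS to $\xi(s)+\xi(t)$ over pairs with $|s-t|_\infty\ge1$. The variance is bounded by a constant smaller than $4$, and the expected supremum is bounded. Each pair of cubes thus contributes at most $e^{-(1+c_0)u^2/2}$. This proves (ii).

Bonferroni's inequality over the integer points of $D$ gives
$$P\big(\max_{D\cap\mathbb L}\xi>u\big)\ge L^d(1-\Phi(u))-L^{2d}e^{-(1+c_0)u^2/2}.$$
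Combining this with (ii) for $L=\lceil e^{c_0u^2/(4d)}\rceil$ finishes the proof of (i).

Conditioning on $\xi(0)$ gives the representation in (iii), with
$$e^{g(u)}=2^{nd}P\big(\xi(s)-r(s)\xi(0)\le u(1-r(s))\text{ for all } s\in\mathbb L,\ 0<|s|_\infty\le1\big).$$
This probability is the Gaussian measure of $u\mathcal K$, for a convex polyhedron $\mathcal K$ with $0$ in its interior. Hence $g$ is smooth, nondecreasing and concave on $(0,\infty)$. Monotonicity gives
$$e^{g(u)}(1-\Phi(u))\le\Theta(u)\le e^{g(2u)}(1-\Phi(u))+\Pi(2u).$$
By (i), $-\log4\le g(u)\le o(u)$ for large $u$. Finally, $0\le g'(u)\le2(g(u)-g(u/2))/u=o(1)$. ∎

## 3 Proofs of Main Results

### Proof of Theorem 1

Fix $o\in S$ and put $r(s)=EX_sX_o$. The field $\tilde X=X-rX_o$ is independent of $X_o$. Given $X$, draw $\tau$ from the law proportional to $e^{\beta X_t}\nu(dt)$, where $\beta>0$. By **H**, for bounded measurable $\psi$,
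$$E\psi(X_\tau)=\int E\frac{\psi(X_t)}{\int e^{\beta(X_s-X_t)}\nu(ds)}\,\nu(dt)=E\frac{\psi(X_o)}{\int e^{\beta(X_s-X_o)}\nu(ds)}.$$
So $X_\tau$ has density $\varphi w_\beta$, where
$$w_\beta(u)=E\Big(\int e^{\beta(\tilde X_s-u(1-r(s)))}\nu(ds)\Big)^{-1}.$$

This function is nondecreasing. If $\nu$ is replaced in the last formula by a finitely supported probability measure, the expression under the expectation is jointly log-concave in $(\tilde X,u)$. Its expectation is then log-concave in $u$ by Prékopa's theorem. Let such measures converge weakly to $\nu$. Dominated convergence, with the integrable bound $\exp(\beta\sup|\tilde X|+2\beta|u|)$, shows that $w_\beta$ is log-concave.

The measure $\nu$ has full support, so $X_\tau\to M$ in probability as $\beta\to\infty$. By Theorem A, $M$ has a density. The log-concave densities $\varphi w_\beta$ converge to it almost everywhere, which proves the first assertion.

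For the second, suppose $\sup_z|F(b+z/a)-\Lambda(z)|\le\varepsilon$. Since $\sigma\le1$, we may assume that $\varepsilon$ is small. Let $h$ and $h_0$ be the densities obtained by convolving the law of $a(M-b)$, respectively $\Lambda$, with $\varphi$. Then
$$|h-h_0|\le\varepsilon\int|\varphi'|\le\varepsilon.$$

The density of $a(M-b)$ is $e^{-x^2/(2a^2)}$ times a log-concave function. The quadratic form $x^2/a^2+(z-x)^2-z^2/(1+a^2)$ is nonnegative, hence convex. Prékopa's theorem gives
$$(\log h)''\le-1/(1+a^2).$$

On the other hand, $e^{-y}-e^{-2y}\le\Lambda'(y)\le e^{-y}$ implies $h_0(y)=e^{1/2-y}(1+O(e^{-y}))$. Choose $z$ with $e^{-z}=\sqrt\varepsilon$. Then
$$\log h(y)=\tfrac12-y+O(\sqrt\varepsilon),\qquad |y-z|\le1.$$
Taking the second difference at $z-1,z,z+1$ yields $1/(1+a^2)\le C\sqrt\varepsilon$.

Lastly, $c\le F(b+1/a)-F(b)\le1/(a\sigma)$. Hence $1+a^2\le C/\sigma^2$, and $\sigma^4\le C\varepsilon$. The bound in terms of $N$ follows from (1). ∎

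### Proof of Theorem 2

**Step one: log-concavity of $f/F$.** By **H**, all row sums of $Q$ equal the same number $q$. It is positive because $Q$ is positive definite. Put $\ell(y)=q\sum_iy_i$ and fix a site $o$. The substitution $x=y+u\mathbf 1$ in the Gaussian density gives
$$F(u)=Ce^{-Nqu^2/2}\int_{y\le0}e^{-y^\top Qy/2-u\ell(y)}\,dy.$$
The density $f(u)$ is the sum of the integrals over the $N$ faces of $\{x\le u\mathbf 1\}$. These are equal by **H**, so
$$f(u)=NCe^{-Nqu^2/2}\int_{y\le0,\;y_o=0}e^{-y^\top Qy/2-u\ell(y)}\prod_{j\ne o}dy_j.$$
Let $p=f/F$, and let $Y$ have the law of $X-u\mathbf 1$ given $M\le u$. Writing $\ell=\ell(Y)$ and differentiating twice, we obtain
$$-(\log p)''=\operatorname{Var}\ell-\operatorname{Var}(\ell\mid Y_o=0).\tag{4}$$

Given $Y_o=y$, the other coordinates have the law in Lemma 2, with matrix $(Q_{ij})_{i,j\ne o}$ and $h_j=-uq+|Q_{jo}|y$. Moreover,
$$\operatorname{Var}(\ell\mid Y_o=y)=q^2\sum_{i,j\ne o}\frac{\partial E_hY_i}{\partial h_j}.$$
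By Lemma 2 this is nonincreasing in $y$, so on $y\le0$ it is smallest at $y=0$. The law of total variance and (4) now give
$$-(\log p)''\ge\operatorname{Var}E(\ell\mid Y_o)\ge\frac{\operatorname{Cov}(\ell,Y_o)^2}{\operatorname{Var}Y_o}\ge\operatorname{Cov}(\ell,Y_o)^2.$$
The last step is the Brascamp–Lieb inequality.

The variable $Z=\ell(X)/\sqrt{Nq}$ is standard normal. By symmetry,
$$\operatorname{Cov}(\ell,Y_o)=\frac{\operatorname{Var}\ell}{Nq}=\operatorname{Var}(Z\mid M\le u)=:V(u).$$
The conditional density of $Z$ is at most $1/(\sqrt{2\pi}F(u))$. A density bounded by $m$ has variance at least $1/(12m^2)$. Therefore
$$-(\log p)''\ge V^2,\qquad V\ge F^2/2.\tag{5}$$

**Step two: part (a).** Put
$$H(u)=-\log F(u)=\int_u^\infty p,\qquad k=-(\log p)',\qquad V_*(u)=\inf_{v\ge u}V(v).$$
Since $F$ is log-concave, $H$ is convex and $p$ decreases to zero. We have $A'=p/H$, $A''=A'(A'-k)$ and $p(u)=\int_u^\infty kp$. By (5),
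$$A'(u)-k(u)=\frac1{H(u)}\int_u^\infty(k(v)-k(u))p(v)\,dv\ge\frac{V_*(u)^2}{H(u)}\int_u^\infty(v-u)p(v)\,dv.$$
Fubini's theorem turns this into
$$A''(u)\ge V_*(u)^2\,A'(u)\int_0^\infty\frac{H(u+t)}{H(u)}\,dt.\tag{6}$$
By convexity, $H(u+t)/H(u)\ge(1-tA'(u))_+$. So the integral is at least $1/(2A'(u))$, and $A''\ge V_*^2/2\ge F^4/8$.

**Step three: part (b).** Let $F_1$ be the distribution function of $a(M-b)$, normalized as in (b). By (a), $F_1(z)=\Lambda(z+\delta(z))$ with $\delta$ strictly convex. Equality of the first two moments means that
$$\int(F_1-\Lambda)\,dz=\int z\,(F_1-\Lambda)\,dz=0.$$
Hence $\delta$ changes sign at least twice. It therefore has exactly two zeros $y_1<y_2$, with sign pattern $+,-,+$. Integration by parts gives
$$\Big(\frac{\pi}{\sqrt6}\Big)^3(\gamma_*-\gamma(M))=3\int z^2(F_1-\Lambda)\,dz=3\int|z-y_1|\,|z-y_2|\,|F_1-\Lambda|\,dz>0.\tag{7}$$
The same comparison with $\Phi$, using Ehrhard's concavity of $\Phi^{-1}(F)$, gives $\gamma(M)\ge0$.

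Fix $|z|\le z_0$. We claim that $|\delta|\ge|\delta(z)|/3$ on some interval of length $1/4$ inside $[z-1,z+1]$. Convexity gives this in each of three cases.

- If $\delta(z)\ge0$, then $\delta\ge\delta(z)$ on one side of $z$.
- If $\delta(z)<0$ and $\delta(z+\frac14)\le\delta(z)/3$, the interval $[z,z+\frac14]$ works.
- If $\delta(z)<0$ and $\delta(z+\frac14)>\delta(z)/3$, then $\delta\ge|\delta(z)|/3$ on $[z+\frac12,z+1]$.

On this interval $|F_1-\Lambda|\ge c(z_0)\min(1,|\delta(z)|)$. The integral of $|y-y_1||y-y_2|$ over it is at least an absolute constant. By (7),
$$|F_1(z)-\Lambda(z)|\le\min(1,|\delta(z)|)\le C(z_0)(\gamma_*-\gamma(M)).$$
So convergence of the skewness implies convergence to $\Lambda$. The converse holds because weak convergence of log-concave laws carries all moments.

**Step four: the first bound in (c).** Let $u_k=b+z_k/a$ and $\varepsilon=\max_k|F(u_k)-\Lambda(z_k)|$. We may assume that $\varepsilon$ is small. The variable $U=a(M-b)$ then gives mass at least $c_{\mathcal J}$ to each of $(-\infty,z_1]$, $(z_1,z_3]$ and $(z_3,\infty)$. Its density is at most $1/(a\sigma)$. Consequently
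$$c_{\mathcal J}\le a\sigma\le C_{\mathcal J}.\tag{8}$$
Lemma 1 and part (a) give $\varepsilon\ge c_{\mathcal J}/a^2\ge c'_{\mathcal J}\sigma^2$.

**Step five: the lower bound in (2).** It suffices to consider a sequence of fields and normalizations with $N\to\infty$ and $\varepsilon\to0$. The convex functions $A(b+z/a)$ converge to the identity at three points, hence on all of $[z_1,z_3]$. Their derivatives then converge too:
$$A'(b+z/a)/a\to1,\qquad z_1<z<z_3.\tag{9}$$

We first show that $V_*(u_1)\to1$. Since $\operatorname{Cov}(X_i,Z)=(Nq)^{-1/2}$ for every $i$, we can write $U=\rho Z+U'$, where $\rho=a(Nq)^{-1/2}$ and $U'$ is independent of $Z$. By (8), the variables $U$ are tight with uniformly bounded densities, and $\rho$ is bounded.

Suppose $\rho$ had a positive limit along a subsequence. A further subsequence of $U$ would converge to a law with a nondegenerate normal component. Its distribution function is analytic and equals $\Lambda$ on $[z_1,z_3]$, hence everywhere. But the characteristic function of $\Lambda$ has squared modulus $\pi t/\sinh\pi t$, which excludes a normal component. Thus $\rho\to0$.

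It follows that $P(U\le z\mid Z=x)-P(U\le z)\to0$ for each $x$, uniformly in $z$. So the conditional density of $Z$ given $U\le z$ tends to $\varphi$, uniformly in $z\ge z_1$. It is bounded by $C_{\mathcal J}\varphi$. Dominated convergence gives $V_*(u_1)\to1$.

Next put $u^*=\sqrt{2\log N}$. The union bound gives $F(u^*)\to1$, so eventually $u_3\le u^*$. Since $f/\varphi$ is nondecreasing, $f/(1-F)\le\varphi/(1-\Phi)$. Using convexity of $A$ and $H\ge1-F$, we get for all $u\le u^*+1$
$$A'(u)\le\frac{f}{F(1-F)}(u^*+1)\le(1+o(1))u^*.$$
By (9), this implies $a\le(1+o(1))u^*$. Since $H=e^{-A}$, it also shows that the integral in (6) is at least $(1-o(1))/u^*$ for $u\in[u_1,u_3]$. On that interval, therefore,
$$\frac{A''(u)}{a^2}\ge\frac{1-o(1)}{2\log N}\cdot\frac{A'(u)}a.$$
Lemma 1, (9) and Fatou's lemma yield $\liminf\varepsilon\log N\ge K_{\mathcal J}$.

**Step six: independent variables.** Here $A(u)=-\log(-N\log\Phi(u))$, so $A'(u)\sim u$ and $A''(u)\to1$ as $u\to\infty$. Define $b_0$ by $A(b_0)=0$, and put $a_0=A'(b_0)\sim\sqrt{2\log N}$. For bounded $y$,
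$$A(b_0+y/a_0)=y+\frac{y^2+o(1)}{4\log N}.$$
Because $\sum c_kz_k^2=1$, there are $\alpha,\beta$ such that
$$z_k^2-\alpha-\beta z_k=4K_{\mathcal J}\,\frac{\operatorname{sign}c_k}{\Lambda'(z_k)},\qquad k=1,2,3.$$
The affine substitution $y=z-(\alpha+\beta z)/(4\log N)$ gives an absolute error $(K_{\mathcal J}+o(1))/\log N$ at each $z_k$. ∎

### Proof of Theorem 3

Suppose the assertion fails. Put $y_j=\frac13(j\log2)^\theta$, and write $P_j,I_j$ for the functions of Lemma 3 at $T=2^j$. For all large $j$ there are $a_j,b_j$ with
$$P_j(b_j+z/a_j)=1-\Lambda(z)+O(e^{-3y_j})\quad\text{uniformly in }z.\tag{10}$$
Let $m_j=EM_{2^j}$. By Borell–TIS and the union bound, $m_j=O(\sqrt j)$. Theorem A and $\operatorname{Var}M_T\le1$ give
$$c\le a_j\le C(1+m_j),\qquad |b_j-m_j|\le C.$$

Define the affine function $l_j(z)=z-a_{j+1}(b_j+z/a_j-b_{j+1})$. Then
$$I_j(b_j+z/a_j)=\Lambda(z)-\Lambda(z-l_j(z))+O(e^{-3y_j}).\tag{11}$$

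We claim that $l_j(0)=a_{j+1}(b_{j+1}-b_j)$ is at least $j^{-2}$ infinitely often. Otherwise $b_j$ is bounded above, so $m_j$ and $a_j$ are bounded. Borell–TIS then gives $P_j(b_j+y_j/a_j)\le e^{-cy_j^2}$, contrary to (10).

Take a large $j$ with $l_j(0)\ge j^{-2}$. Since $I_j\ge0$, (11) forces $l_j(y_j)\ge-e^{-y_j}$. As $l_j$ is affine, $l_j(y_j/2)\ge j^{-2}/3$.

Put $s=y_j/(4a_j)$ and $u=b_j+s$. By (10) and (11),
$$I_j(u-s)\ge cj^{-2},\qquad I_j(u+s)\ge cj^{-2}e^{-y_j/2},\qquad P_j(u)\le2e^{-y_j/4}.$$
Lemma 3 now gives $j^{-4}\le Ce^{-s^2/4}$. This is false for large $j$, because $s\ge cj^{\theta-1/2}$. ∎

### Proof of Theorem 4

Put $v_T=\sqrt{2d\log T}$ and $G_0=\max G$. Let $L=\lfloor T^\epsilon\rfloor$, where $0<\epsilon<\min(c_0,1)/2$.

Place in $[0,T]^d$ a regular grid of half-open cubes $D_i$ with integer vertices and side $L$. Separate them by corridors of fixed width exceeding the range of $r$. The rest of $[0,T]^d$ is covered by $O(T^d/L)$ unit cubes. Choose $t_i\in D_i$ and put
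$$R_i=\lambda_T(G_0-G(t_i/T))\ge0.$$
On $D_i$ the trend differs from $\lambda_TG_0-R_i$ by at most $\omega=T^{-\kappa_1}$, for some $\kappa_1>0$ and all large $T$.

Choose the lattice $\mathbb L$ so fine that, with probability at least $1-1/T$, restricting to it changes every $\sup_{D_i}\xi$ by at most $\omega$. Define
$$H(v)=L^d\sum_i\Theta(v+R_i),\qquad A=-\log H.$$

For $|v-v_T|\le2$ we have $T^d\Pi(v)\le T^{o(1)}$. We make three approximations.

- Discarding the complement of the cubes costs $O(T^d\Pi(v-\omega)/L)$.
- The cubes are independent. Replacing the product of their non-exceedance probabilities by the corresponding exponential costs at most $T^dL^d\Pi(v-2\omega)^2$.
- The errors in Lemma 4(ii) sum to at most $T^{-\epsilon+o(1)}+T^{d(\epsilon-c_0)+o(1)}$.

All three errors are bounded by negative powers of $T$. Hence, for some $\kappa_2>0$ and all $|v-v_T|\le1$,
$$e^{-H(v-2\omega)}-O(T^{-\kappa_2})\le P(M_T-\lambda_TG_0\le v)\le e^{-H(v+2\omega)}+O(T^{-\kappa_2}).\tag{12}$$

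It remains to bound $A''$ from below. By Lemma 4(iii),
$$H(v)=\int_0^\infty(\varphi e^g)(v+R)\,W(R)\,dR,\qquad W(R)=L^d\,\#\{i:R_i\le R\}\le T^d.$$
Let $\alpha$ be the Hölder exponent of $G$. We have $R_i\le1/v_T$ whenever $t_i/T$ lies within $c(\lambda_Tv_T)^{-1/\alpha}=e^{-o(v_T)}$ of a maximizer of $G$. Thus $W(R)\ge T^de^{-o(v_T)}$ for $R\ge1/v_T$. Lemma 4(i) then gives, uniformly for $|v-v_T|\le2$,
$$A(v)=(v^2-v_T^2)/2+o(v_T).\tag{13}$$

Regard $R$ as a random variable with density $(\varphi e^g)(v+R)W(R)/H(v)$. This density is at most $\exp(o(v_T)-v_TR/2)$, so $ER^2\to0$. Differentiating, and using $g'=o(1)$ and $g''\le0$, we find
$$A'(v)=v+E\big(R-g'(v+R)\big)=v+o(1),$$
$$A''(v)=1-Eg''(v+R)-\operatorname{Var}\big(R-g'(v+R)\big)\ge1-o(1).$$

By (12) and the bound on $A'$, there is $\kappa_3>0$ such that
$$P(M_T-\lambda_TG_0\le v)=\Lambda(A(v))+O(T^{-\kappa_3}),\qquad|v-v_T|\le1.$$
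Consider normalizations $a,b$ of $M_T-\lambda_TG_0$ whose three-point error $\varepsilon$ tends to zero. By (13), the three levels $b+z_k/a$ lie in this window. The formula for $A'$ gives $a\sim v_T$. Lemma 1 yields
$$\varepsilon+O(T^{-\kappa_3})\ge\frac{2K_{\mathcal J}-o(1)}{v_T^2}=\frac{K_{\mathcal J}-o(1)}{\log(T^d)}.\qquad∎$$

## References

[1] Baslingker, J., Krishnapur, M. and Madiman, M. (2024). *Log-concavity in one-dimensional Coulomb gases and related ensembles.* arXiv:2412.15116.

[2] Bobkov, S. (2008). *A note on the distributions of the maximum of linear Bernoulli processes.* Electron. Commun. Probab. **13**, 266–271.

[3] Brascamp, H. and Lieb, E. (1976). *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems.* J. Funct. Anal. **22**, 366–389.

[4] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). *Anti-concentration and honest, adaptive confidence bands.* Ann. Statist. **42**, 1787–1818.

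[5] Cule, M. and Samworth, R. (2010). *Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density.* Electron. J. Stat. **4**, 254–270.

[6] Dieker, A. and Yakir, B. (2014). *On asymptotic constants in the theory of extremes for Gaussian processes.* Bernoulli **20**, 1600–1619.

[7] Ding, J., Roy, R. and Zeitouni, O. (2015). *Convergence of the centered maximum of log-correlated Gaussian fields.* arXiv:1503.04588.

[8] Ehrhard, A. (1983). *Symétrisation dans l'espace de Gauss.* Math. Scand. **53**, 281–301.

[9] Ellis, R., Monroe, J. and Newman, C. (1976). *The GHS and other correlation inequalities for a class of even ferromagnets.* Comm. Math. Phys. **46**, 167–182.

[10] Griffiths, R., Hurst, C. and Sherman, S. (1970). *Concavity of magnetization of an Ising ferromagnet in a positive external field.* J. Math. Phys. **11**, 790–795.

[11] Hall, P. (1979). *On the rate of convergence of normal extremes.* J. Appl. Probab. **16**, 433–439.

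[12] Hall, P. (1991). *On convergence rates of suprema.* Probab. Theory Related Fields **89**, 447–455.

[13] Konakov, V. (1994). *On convergence rates of suprema in the presence of non-negligible trends.* Preprint No. 103, Institut für Angewandte Analysis und Stochastik, Berlin.

[14] Konakov, V. and Piterbarg, V. (1984). *On the convergence rate of maximal deviation distribution for kernel regression estimates.* J. Multivariate Anal. **15**, 279–294.

[15] Li, J. and Muirhead, S. (2026). *The maximum of a strongly correlated Gaussian process.* arXiv:2605.20700.

[16] Lovász, L. and Vempala, S. (2007). *The geometry of logconcave functions and sampling algorithms.* Random Structures Algorithms **30**, 307–358.

[17] Martínez, S., Michon, G. and San Martín, J. (1994). *Inverse of strictly ultrametric matrices are of Stieltjes type.* SIAM J. Matrix Anal. Appl. **15**, 98–106.

[18] Mittal, Y. and Ylvisaker, D. (1975). *Limit distributions for the maxima of stationary Gaussian processes.* Stochastic Process. Appl. **3**, 1–18.

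[19] Prékopa, A. (1973). *On logarithmic concave measures and functions.* Acta Sci. Math. (Szeged) **34**, 335–343.

[20] van Zwet, W. (1964). *Convex Transformations of Random Variables.* Mathematisch Centrum, Amsterdam.

[21] Ylvisaker, D. (1965). *The expected number of zeros of a stationary Gaussian process.* Ann. Math. Statist. **36**, 1043–1046.
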